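# A Complexity Dichotomy for Nash Equilibria of Multi-Stage Dynamic Information Flow Tracking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moothedath et al. model the detection of an advanced persistent threat by dynamic information flow tracking as a nonzero-sum game on a graph. They describe Nash equilibria by a minimum cut when the attack has one stage, and obtain a local correlated equilibrium when it has several. We study the multi-stage game in mixed strategies: the defender draws one configuration for the whole attack, and an armed node detects with certainty. We extend the min-cut theorem to any number of stages and arbitrary rewards under two conditions: distinct stages use disjoint sets of nodes, and no two consecutive intermediate stages both have several destinations. An exact Nash equilibrium is then obtained in polynomial time from one linear program. Unless P = NP, neither condition can be dropped. More precisely, for each number of stages and each choice of the stages that may have several destinations, we determine whether the problem is polynomial or NP-hard. We do so for disjoint stages, for acyclic graphs, and for general graphs. Hardness persists for approximate correlated equilibria.

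## 1. Introduction

An Advanced Persistent Threat (APT) moves through a computer system in stages. It gains something at the end of each stage and may withdraw when going further is too risky. Dynamic Information Flow Tracking (DIFT) can expose this movement by tagging flows and inspecting them at selected processes. Every inspection point consumes resources, so the defender must decide where to inspect and how often.

Moothedath, Sahabandu, Allen, Clark, Bushnell, Lee and Poovendran [1] formulate this decision as a nonzero-sum game. Their main theorem concerns one stage: at equilibrium, the defender protects the nodes of a minimum cut with a common probability, and each attack path crosses that cut once. For several stages they compute a *local* correlated equilibrium, which is stable against changing one component of a strategy.

We ask how far the min-cut theorem extends. Call an instance *separated* if no node can occur in two different stages. Call a stage other than the last *wide* if it has more than one destination. Our results are these.

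- For separated instances with no two consecutive wide stages, we compute an **exact Nash equilibrium in polynomial time** (Theorem 6.1). The number of stages is part of the input, and the players' rewards may be unrelated. The defender randomizes over sets built from at most one minimum cut per stage. The class includes all single-stage instances, all separated two-stage instances, and all acyclic instances with one destination per intermediate stage.
- Within this class, if there is one stage or the players' rewards are proportional, we identify all equilibrium strategies of the adversary (Corollary 6.7).
- We prove **matching hardness results** (Theorem 7.1). Fix the number $M$ of stages and the set $J$ of stages that may be wide. The complexity is then as follows.

| Instances | Polynomial time | NP-hard |
|---|---|---|
| Separated | $J$ has no two consecutive stages | otherwise |
| Acyclic | $J=\emptyset$ | otherwise |
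| Unrestricted | $M=1$ | otherwise |

- We show that the defender may have to correlate its decisions across nodes. A two-stage path can have no Nash equilibrium in the stationary strategies of [1] (Proposition 8.1).

### Related Work

The closest work is [1]. A later paper [2] obtains a min-cut equilibrium for a stochastic variant with detection errors and a single set of destinations. Sahabandu et al. [3] treat several stages in an average-reward game whose defender acts on the current state, and prove convergence of a learning algorithm. We know of no earlier polynomial-time computation of exact equilibria for the multi-stage classes treated here.

The use of flows and cuts in path interdiction games goes back to Washburn and Wood [4]. Dahan, Amin and Jaillet [5] solve a game with interdiction costs by turning the dual solution of a flow problem into a distribution over edge sets. Matuschke [6] extends this to general digraphs and beyond, using level sets of shortest-path distances. We borrow both the dual lengths and the level sets. The game in [5], [6] is strategically zero-sum, and what matters there is whether a path is hit. Here the stage of the first hit also matters, and the players may value the stages differently. Our new ingredients are a cut that spans two stages and a randomization that sometimes arms only its later part.

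Hardness is known for other security games on graphs. Examples are Nash equilibria when both players choose paths [7], and best responses and Stackelberg strategies under resource constraints [8]. Two of our reductions use the terminal pattern of two-pair skew multicut, which Kratsch et al. [9] proved NP-complete on acyclic graphs.

### Organization of the Paper

Sections 2–4 set up the graph, the game and the solution concepts. Section 5 treats the defender's best responses and introduces the linear program. Section 6 constructs the equilibrium, and Section 7 proves the classification. Section 8 works through two examples, and Section 9 concludes.

## 2. Preliminaries

### 2.1 Dynamic Information Flow Tracking

At each node, the defender of [1] decides whether to tag, whether to set a trap, and which security rules to apply. In the payoff recursion of [1], a flow is detected at a node exactly when all these switches are on. We then call the node *armed*. Turning on only some switches costs resources and detects nothing, so we identify a configuration with its set $S$ of armed nodes.

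Let $c(v)>0$ be the total cost of the tag, the trap and the rules at $v$, and put $c(S)=\sum_{v\in S}c(v)$.

### 2.2 Information Flow Graph

The system is a directed graph $G$ on a node set $V$. An additional root $s_0$, which cannot be armed and has no incoming edges, is joined to the entry points. The destination sets $D_1,\dots,D_M\subseteq V$ are disjoint, and $D_0=\{s_0\}$.

A walk from $s_0$ completes stage $0$ at its start. It *completes stage* $j\ge1$ at its first visit to $D_j$ after completing stage $j-1$. The nodes after the completion of stage $j-1$, up to and including this visit, form its $j$th *segment*.

Let $V_j$ be the set of nodes that occur in the $j$th segment of some walk. These sets can be found by graph search. After discarding stages and destinations at which no walk can complete a stage, we may assume $\emptyset\ne D_j\subseteq V_j$.

**Definition 2.1.** An instance is *separated* if $V_1,\dots,V_M$ are pairwise disjoint. Stage $j$ is *wide* if $1\le j\le M-1$ and $|D_j|\ge2$.

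If the defender can arm each node separately in each stage, the game is played on $M$ copies of $G$ and is always separated. Separation can also follow from the graph itself.

**Lemma 2.2.** *An acyclic instance with no wide stage is separated.*

*Proof.* Suppose $v\in V_i\cap V_j$ with $i<j$. Write $D_i=\{d\}$ and $D_{j-1}=\{d'\}$. There are walks from $v$ to $d$, from $d$ to $d'$, and from $d'$ to $v$. The last has at least one edge, so $G$ contains a cycle. ∎

## 3. Problem Formulation: Game Model

### 3.1 Actions and Strategies of the Players

The defender chooses $S\subseteq V$, which stays fixed during the attack. The adversary chooses an *attack* of some *depth* $k\in\{0,\dots,M\}$. This is a walk from $s_0$ that ends on completing stage $k$ and repeats no node within a segment. Depth $0$ means staying out. We write $k(\omega)$ for the depth of an attack $\omega$ and $\omega_j$ for its $j$th segment.

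Neither player sees the other's choice. Mixed strategies are distributions $\sigma$ over sets and $\pi$ over attacks.

### 3.2 Payoffs to the Players

As in [1], completing stage $j$ undetected pays $\beta_j^A>0$ to the adversary and $\beta_j^D<0$ to the defender. Entering an armed node pays $\alpha^A<0$ and $\alpha^D>0$ and ends the game, before any reward at that node is collected. All data are rational. For $X\in\{A,D\}$, put

$$B_k^X=\sum_{i=1}^k|\beta_i^X|,\qquad w^X(j,k)=|\alpha^X|+\sum_{i=j}^k|\beta_i^X|.$$

If an attack of depth $k$ avoids $S$, then $U_A=B_k^A$ and $U_D=-B_k^D-c(S)$. If it first meets $S$ in segment $j$, then

$$U_A=B_{j-1}^A+\alpha^A=B_k^A-w^A(j,k),\qquad U_D=-B_k^D+w^D(j,k)-c(S).\tag{1}$$

Any other finite walk from $s_0$ becomes an attack once we delete its unfinished tail and erase the loops within segments. This never lowers $U_A$. Our equilibria therefore remain equilibria if all such walks are allowed.

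## 4. Game Model: Solution Concept

**Definition 4.1.** A pair $(\sigma,\pi)$ is a *Nash equilibrium* if neither player can raise its expected payoff by replacing its entire strategy.

Let $R$ be the sum of all node costs and of the absolute values of all rewards and penalties. It bounds every payoff in absolute value.

**Definition 4.2.** A distribution over pairs $(S,\omega)$ is an *$\varepsilon$-coarse correlated equilibrium* if neither player gains more than $\varepsilon R$ by ignoring it and playing a fixed strategy.

Nash equilibria and correlated equilibria satisfy Definition 4.2 with $\varepsilon=0$. The local notion of [1] is much weaker, since a deviating defender may change only one switch. One switch cannot arm a node. Hence turning everything off, together with any attack of depth $M$, is a local equilibrium however cheap the defense is.

## 5. Best Response of the Defender

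In Sections 5 and 6 the instance is separated, and $w$ stands for $w^D$. Let $G'$ consist of the edges of $G$ from $D_{j-1}\cup(V_j\setminus D_j)$ to $V_j$, for $j=1,\dots,M$. The attacks of depth $k$ are exactly the simple paths in $G'$ from $s_0$ to $D_k$.

The *load* of $v\in V_j$ under $\pi$ is

$$L_\pi(v)=\sum_{\omega\ni v}\pi(\omega)\,w(j,k(\omega)).$$

Call $v$ *saturated* if $L_\pi(v)=c(v)$. Call an attack *used* if $\pi(\omega)>0$.

**Lemma 5.1.** *The empty set is a best response to $\pi$ if and only if $L_\pi(v)\le c(v)$ for all $v$. In that case, any set of saturated nodes that contains at most one node of each used attack is also a best response.*

*Proof.* Give load zero to nodes outside $\bigcup_jV_j$. By (1),

$$U_D(S,\pi)-U_D(\emptyset,\pi)\le\sum_{v\in S}\bigl(L_\pi(v)-c(v)\bigr),$$

because the right side credits every armed node of an attack and the left side credits only the first. Equality holds if each used attack contains at most one node of $S$, in particular if $|S|=1$. Both claims follow. ∎

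Our adversary will do as much damage as it can without making any node strictly worth arming:

$$\max\ \sum_\omega\pi(\omega)B^D_{k(\omega)}\quad\text{subject to}\quad L_\pi\le c,\quad\sum_\omega\pi(\omega)=1,\quad\pi\ge0.\tag{P}$$

This program is feasible, since the adversary can stay out. Its dual is

$$\min\ z+\sum_vc(v)y_v\quad\text{subject to}\quad y\ge0,\quad g(\omega)\le z\ \text{ for all attacks }\omega,\tag{D}$$

where, for an attack of depth $k$,

$$g(\omega)=B_k^D-\sum_{j=1}^kw(j,k)\,y(\omega_j).$$

Here $y(\cdot)$ is the sum of $y_v$ over the nodes of a path, which we call its *length*; the root has length zero.

Fix optimal solutions $\pi$ and $(y,z)$, and call $\omega$ *tight* if $g(\omega)=z$. By complementary slackness, used attacks are tight and nodes with $y_v>0$ are saturated.

## 6. Results: Min-Cut Equilibria for Multi-Stage Attacks

We need three distances in $G'$.

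- For $v\in V_j$, let $f(v)$ be the least length of a path from $D_{j-1}$ to $v$, not counting its starting node.
- For $v\in V_j$, let $r(v)$ be the least length of a path from $v$ to $D_j$, counting $v$.
- For $t\in D_j$ with $j<M$, let $q(t)$ be the least length of a $(j+1)$th segment following $t$. Put $q(t)=\infty$ if there is none.

Let $K$ be the set of depths of used attacks, and let $k_0=\min K$. For $k\in K$ with $k<M$, let $k^+$ be the next element of $K$. Lemma 6.4 shows that it exists.

---

**Algorithm 1: construction of the equilibrium**

*Input:* a separated instance with no two consecutive wide stages.

1. Solve (P) and (D), and compute $f$, $r$ and $q$.
2. For each $k\in K$ with $k<M$, define $C_k=C_k^-\cup C_k^+$ as follows.
   - If $k$ is not wide, put $C_k^-=\emptyset$ and $C_k^+=\{v\in V_{k+1}:f(v)-y_v\le0<f(v)\}$.
   - If $k$ is wide, let $f_0=\min_{t\in D_k}f(t)$, let $T$ be the set of minimizers, and let $q_0=\min_{t\in T}q(t)$. Put
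   $$C_k^-=\{v\in V_k:f(v)-y_v\le f_0<f(v)\},$$
   $$C_k^+=\{v\in V_{k+1}:r(v)-y_v<q_0\le r(v)\}.$$
3. For each such $k$, let $\ell_k$ be the largest number among $k^+$ and the depths of used attacks that meet $C_k^+$. Put
$$\theta_k=1-\frac{|\alpha^A|}{w^A(k+1,k^+)},\qquad\eta_k=\begin{cases}\beta_k^A/w^A(k,\ell_k)&\text{if $k$ is wide,}\\0&\text{otherwise.}\end{cases}$$
4. Define random sets by $S_M=\emptyset$ and, with an independent choice at each $k\in K\setminus\{M\}$,
$$S_k=\begin{cases}S_{k^+}&\text{with probability }1-\theta_k,\\C_k&\text{with probability }\theta_k(1-\eta_k),\\C_k^+\cup S_{\ell_k}&\text{with probability }\theta_k\eta_k.\end{cases}\tag{2}$$

*Output:* $\pi$, and the distribution $\sigma$ of $S_{k_0}$, represented by (2).

---

**Theorem 6.1.** *Consider a separated instance with no two consecutive wide stages. For any optimal solutions of (P) and (D), Algorithm 1 is well defined and has the following properties.*

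1. *The pair $(\sigma,\pi)$ is a Nash equilibrium, with payoffs $U_A=B^A_{k_0}$ and $U_D=-\mathrm{opt(P)}$.*
2. *The support of $\sigma$ contains $\emptyset$. Each set in it contains at most one node of each used attack.*
3. *Each $C_k$ is a minimum cut. Precisely, let $I_k=\{k,k+1\}$ if $k$ is wide and $I_k=\{k+1\}$ otherwise. Among the subsets $C$ of $\bigcup_{j\in I_k}V_j$ that meet every attack of depth $k+1$, the set $C_k$ minimizes $\sum_{j\in I_k}c(C\cap V_j)/w(j,\ell_k)$.*

*The algorithm can be implemented in time polynomial in the size of the instance.*

The proof uses four lemmas. The first is the familiar property of distance level sets; compare [6].

**Lemma 6.2.**

*(i) Suppose $|D_{j-1}|=1$ and $a\ge0$. Let $F=\{v\in V_j:f(v)-y_v\le a<f(v)\}$. A $j$th segment ending at $t$ meets $F$ if $f(t)>a$. If its length is $f(t)$, it contains exactly one node of $F$ when $f(t)>a$, and none otherwise.*

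*(ii) Let $0<a\le\infty$ and $F=\{v\in V_j:r(v)-y_v<a\le r(v)\}$. A $j$th segment following $t$ meets $F$ if $q(t)\ge a$. If its length is $q(t)$, it contains exactly one node of $F$ when $q(t)\ge a$, and none otherwise.*

*Proof.* (i) Take the first node $v$ of the segment with $f(v)>a$. If $v$ begins the segment, then $f(v)-y_v=0$. Otherwise $f(v)-y_v$ is at most the value of $f$ at its predecessor, which is at most $a$. Thus $v\in F$. Along a shortest segment, the intervals $[f(v)-y_v,f(v))$ partition $[0,f(t))$, which gives the second claim.

(ii) The first node of the segment has $r\ge q(t)$. If $q(t)\ge a$, the last node with $r\ge a$ lies in $F$, by the same argument read backwards. Along a shortest segment, the intervals $(r(v)-y_v,r(v)]$ partition $(0,q(t)]$. ∎

The next lemma shows that the way forward has positive length wherever the adversary stops.

**Lemma 6.3.** *If a tight attack $\omega$ has depth $k<M$ and ends at $t$, then $q(t)>0$.*

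*Proof.* We first show $y(\omega)<1$. We may assume $y(\omega)>0$. Let $j$ be the last index with $y(\omega_j)>0$, and let $\omega'$ be the prefix of $\omega$ of depth $j-1$. Since $\omega$ is tight,

$$0\le g(\omega)-g(\omega')=(B_k^D-B_{j-1}^D)\bigl(1-y(\omega)\bigr)-\alpha^Dy(\omega_j).$$

Hence $y(\omega)<1$. Appending a segment of length zero to $\omega$ would increase $g$ by $|\beta_{k+1}^D|(1-y(\omega))>0$, which contradicts $g\le z$. ∎

We can now establish the structure of the cuts.

**Lemma 6.4.** *We have $M\in K$. For each $k\in K$ with $k<M$:*

- *(a) All nodes of $C_k$ are saturated.*
- *(b) Every attack of depth greater than $k$ meets $C_k$.*
- *(c) A used attack of depth $h$ contains no node of $C_k$ if $h\le k$, and exactly one if $h>k$.*
- *(d) If that node lies in $C_k^+$, then $h\le\ell_k$. If it lies in $C_k^-$, then $h\ge\ell_k$.*

*Proof.* Every node of $C_k$ has $y_v>0$, which gives (a). Each segment of a used attack is a shortest one between its ends, since a shorter replacement would make $g$ exceed $z$.

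*Parts (b) and (c) when $k$ is not wide.* Here $D_k$ is a single node, and a used attack ends there. By Lemma 6.3, $f(t)>0$ for all $t\in D_{k+1}$. Both parts follow from Lemma 6.2(i) with $a=0$.

*Parts (b) and (c) when $k$ is wide.* By hypothesis $|D_{k-1}|=1$, and either $|D_{k+1}|=1$ or $k+1=M$.

The last segment of a used attack of depth $k$ can be replaced by any $k$th segment. So it has length $f_0$, and it avoids $C_k^-$ by Lemma 6.2(i). Together with separation, this proves (c) for $h\le k$.

Replacing that last segment by a shortest segment to any $t\in T$ gives another tight attack. Hence $q_0>0$ by Lemma 6.3.

Now take any attack of depth $h>k$, and let $t$ be its node in $D_k$. If $t\notin T$, then $f(t)>f_0$ and the attack meets $C_k^-$. If $t\in T$, then $q(t)\ge q_0$ and it meets $C_k^+$. This proves (b).

Suppose this attack is used. Its segments $k$ and $k+1$ can be replaced by any other consecutive pair of such segments. Therefore they have lengths $f(t)$ and $q(t)$, and

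$$t\ \text{ minimizes }\ f+\rho_h\,q\ \text{ over }D_k,\qquad\text{where }\ \rho_h=\frac{w(k+1,h)}{w(k,h)}=1-\frac{|\beta_k^D|}{w(k,h)}.\tag{3}$$

If $t\in T$, then (3) gives $q(t)=q_0$. The attack then meets $C_k^+$ once and avoids $C_k^-$. If $t\notin T$, then (3) gives $q(t)<q_0$. The attack then meets $C_k^-$ once and avoids $C_k^+$. This proves (c).

*The depth $M$ is used.* Let $k\in K$ with $k<M$. An attack of depth $k+1$ exists, so $C_k\ne\emptyset$ by (b). Its nodes have positive load by (a), so some used attack meets it. By (c), that attack has depth greater than $k$. Thus $\max K=M$, and $k^+$ and $\ell_k$ are well-defined elements of $K$.

*Part (d).* The first assertion holds by the definition of $\ell_k$. For the second, let a used attack of depth $h$ meet $C_k^-$. Then $k$ is wide and the attack passes through some $t\notin T$. Suppose a used attack of depth $h'$ meets $C_k^+$. It passes through $T$, so $q_0<\infty$. Applying (3) to both attacks gives

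$$\rho_{h'}\bigl(q_0-q(t)\bigr)\le f(t)-f_0\le\rho_h\bigl(q_0-q(t)\bigr).$$

Since $q(t)<q_0$ and $\rho_h$ is strictly increasing in $h$, we get $h'\le h$. Also $k^+\le h$. Hence $\ell_k\le h$. ∎

The cuts depend only on the defender's parameters. The last lemma shows that (2) adapts them to any rewards of the adversary.

**Lemma 6.5.** *For each $k\in K$ and each attack $\omega$ of depth $h$,*

$$\mathbb E\,U_A(S_k,\omega)\le B^A_{\min(h,k)}.$$

*If $\omega$ is used, then equality holds, and $\omega$ always contains at most one node of $S_k$.*

*Proof.* We use downward induction on $k\in K$. If $h\le k$, the inequality is trivial. In this case a used attack avoids $S_k$ by Lemma 6.4(c), because $S_k$ lies in the union of the cuts $C_i$ with $i\ge k$. This covers the base case $k=M$.

Let $h>k$. Call the last two branches of (2) *active*. We claim that, conditional on an active branch, the expected payoff of $\omega$ is at most $B_k^A+\alpha^A$, with equality if $\omega$ is used. By Lemma 6.4(b), there are two cases.

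*Case 1: $\omega$ meets $C_k^+$.* In both active branches it is detected no later than segment $k+1$, which gives the bound. If $\omega$ is used, it avoids $C_k^-$ and has $h\le\ell_k$, so it also avoids $S_{\ell_k}$. It therefore contains exactly one armed node, in segment $k+1$, and equality holds.

*Case 2: $\omega$ meets $C_k^-$ but not $C_k^+$.* Against $C_k$ it earns $B_{k-1}^A+\alpha^A$. Against $C_k^+\cup S_{\ell_k}$ it earns the same as against $S_{\ell_k}$, which is at most $B^A_{\ell_k}$ in expectation by induction. The conditional payoff is thus at most

$$(1-\eta_k)(B_{k-1}^A+\alpha^A)+\eta_kB^A_{\ell_k}=B_{k-1}^A+\alpha^A+\eta_k\,w^A(k,\ell_k)=B_k^A+\alpha^A.$$

If $\omega$ is used, then $h\ge\ell_k$, so induction gives equality. Induction and Lemma 6.4(c) also show that it contains at most one armed node in either branch. The claim is proved.

In the first branch of (2), induction bounds the expected payoff by $B^A_{k^+}$. A used attack has $h\ge k^+$, so it attains this bound and contains at most one armed node. Altogether,

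$$\begin{aligned}\mathbb E\,U_A(S_k,\omega)&\le(1-\theta_k)B^A_{k^+}+\theta_k(B_k^A+\alpha^A)\\&=B_k^A+\alpha^A+(1-\theta_k)\,w^A(k+1,k^+)=B_k^A,\end{aligned}$$

with equality for used attacks. ∎

***Proof of Theorem 6.1.*** By Lemma 6.5, no attack earns more than $B^A_{k_0}$ against $\sigma$, and every used attack earns exactly this amount. Thus $\pi$ is a best response to $\sigma$.

Part 2 follows from Lemma 6.5 and from $\theta_k<1$ for every $k$. By part 2, Lemma 6.4(a) and Lemma 5.1, each set in the support of $\sigma$ is a best response to $\pi$. Its payoff is $U_D(\emptyset,\pi)=-\mathrm{opt(P)}$. This proves part 1.

For part 3, let $C$ be any competing set. Since $L_\pi\le c$, and $C$ meets all attacks of depth greater than $k$,

$$\sum_{j\in I_k}\frac{c(C\cap V_j)}{w(j,\ell_k)}\ \ge\sum_{\omega:\,k(\omega)>k}\pi(\omega)\min_{j\in I_k}\frac{w(j,k(\omega))}{w(j,\ell_k)}.$$

For wide $k$, monotonicity of $\rho_h$ shows that the minimum is attained at $j=k$ when $k(\omega)\ge\ell_k$, and at $j=k+1$ when $k(\omega)\le\ell_k$. For other $k$ there is only one index. In both cases, Lemma 6.4(a), (c) and (d) give equality for $C=C_k$.

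It remains to bound the running time. Write (P) with edge variables, using one flow in $G'$ from $s_0$ to $D_k$ for each depth $k\ge1$ and one variable for staying out. The load at $v\in V_j$ is the sum, over $k\ge j$, of $w(j,k)$ times the inflow of the $k$th flow at $v$. This linear program has polynomial size.

Decomposing its optimal flows into paths and discarding cycles gives an optimal $\pi$ with polynomial support. The multipliers of the load and normalization constraints solve (D), as one sees by summing the dual edge constraints along a path. The remaining steps are shortest-path computations and rational arithmetic. A draw from (2) needs at most $M$ random choices. ∎

**Remark 6.6.** For $M=1$, let $\kappa$ be the least cost of a node set that meets all paths from $s_0$ to $D_1$. If $\kappa<\alpha^D-\beta_1^D$, max-flow min-cut duality shows that the adversary attacks with probability $\kappa/(\alpha^D-\beta_1^D)$. The defender arms a minimum cut with probability $\beta_1^A/(\beta_1^A-\alpha^A)$, and every used attack of depth $1$ crosses it once. This is the equilibrium structure described in [1]. If $\kappa\ge\alpha^D-\beta_1^D$, then $K=\{1\}$ and the algorithm arms nothing.

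**Corollary 6.7.** *Under the hypotheses of Theorem 6.1, suppose that $M=1$, or that $(\alpha^A,\beta^A)$ is a negative multiple of $(\alpha^D,\beta^D)$. Then the adversary's equilibrium strategies are exactly the optimal solutions of (P).*

*Proof.* Optimal solutions are equilibrium strategies by Theorem 6.1. For the converse, in both cases $w^A=\xi w^D$ and $B^A=\xi'B^D$ for constants $\xi,\xi'>0$. Put $\Phi=c(S)+U_A/\xi$. By (1), $\Phi+U_D$ depends only on the attack. The Nash equilibria are therefore the saddle points of $\Phi$, and saddle points are interchangeable.

Let $(\sigma,\pi)$ be the output of Algorithm 1, and let $\pi'$ be any equilibrium strategy. Then $(\sigma,\pi')$ is a saddle point. Since $\emptyset$ is in the support of $\sigma$, it is a best response to $\pi'$. By Lemma 5.1, $\pi'$ is feasible for (P). Moreover, $\Phi(\emptyset,\pi')$ and $\Phi(\emptyset,\pi)$ both equal the saddle value. Hence $\pi'$ and $\pi$ have the same objective value in (P). ∎

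## 7. Results: Complexity of the Multi-Stage Game

Fix $M$ and $J\subseteq\{1,\dots,M-1\}$. An instance has *type* $(M,J)$ if it has $M$ stages and all its wide stages lie in $J$.

**Theorem 7.1.** *A Nash equilibrium can be computed in polynomial time for:*

1. *separated instances of type $(M,J)$, if $J$ contains no two consecutive integers;*
2. *acyclic instances of type $(M,J)$, if $J=\emptyset$;*
3. *all instances of type $(M,J)$, if $M=1$.*

*In each item, if the condition fails, there is an $\varepsilon>0$ such that estimating the defender's equilibrium payoff within $\varepsilon R$ is NP-hard on that class. This holds even when $\alpha^D=-\alpha^A$ and $\beta_j^D=-\beta_j^A$ for all $j$.*

With these opposite parameters, $U_D=-\Phi$ for $\Phi=c(S)+U_A$. The equilibria are the saddle points of $\Phi$. So every equilibrium pays the defender $-\mathrm{val}$, where $\mathrm{val}=\min_\sigma\max_\pi\Phi$.

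We use the following consequence of the PCP theorem and the bounded-degree reductions of Papadimitriou and Yannakakis [10], [11]. *For some $\zeta>0$, it is NP-hard to estimate the vertex cover number of a graph with $m$ edges within $\zeta m$.*

Let $H_0$ be a graph with $m$ edges, vertex set $Z$, and no isolated vertices. Following Poljak [12], replace each edge $zz'$ by a path $z,x,y,z'$. The resulting graph $H$ has vertex classes $X,Y,Z$, with $m$ edges between each two classes. The $XY$ edges form a matching.

The vertex cover number of $H$ is

$$\tau=m+\tau(H_0)\in[m,2m].$$

Indeed, a cover of $H_0$ extends to $H$ with one new vertex per edge. Conversely, if a cover of $H$ contains both $x$ and $y$, we can exchange $x$ for $z$. Once it has exactly one new vertex per edge, its remaining vertices cover $H_0$.

For a set $S$, let $n$ be the number of vertices of $H$ in $S$. Let $e$ be the number of edges of $H$ with no end in $S$, and let $e_{XY}$ count those between $X$ and $Y$. Then

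$$n+e\ge\tau,\qquad n+e_{XY}\ge m.\tag{4}$$

The three constructions below share these conventions.

- They contain $H$, with unit node costs and edges directed $X\to Y$, $X\to Z$ and $Y\to Z$.
- An arrow between a new node and a class denotes all edges in that direction. Attacks are listed without $s_0$.
- For now $\alpha^A=\alpha^D=0$, and zero rewards are allowed. We remove the zeros at the end.
- A *heavy* node costs $B_M^A+1$. Unarming it always lowers $\Phi$, so lower bounds need only consider sets without heavy nodes.

**Lemma 7.2.** *There is an acyclic instance of type $(2,\{1\})$ with $\mathrm{val}=\tau$.*

*Proof.* Take $D_1=\{d,d'\}$ and $D_2=\{t\}$, all heavy, and rewards $\beta^A=(0,3m)$. Add the edges

$$s_0\to d\to X,\qquad s_0\to Y\to t,\qquad Z\to d'\to t.$$

An attack of depth $2$ must leave $X$ or enter $Z$, so it uses an edge of $H$. Arming a minimum vertex cover therefore gives $\mathrm{val}\le\tau$.

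Conversely, the $3m$ edges of $H$ correspond to the attacks $(d,x,y,t)$, $(d,x,z,d',t)$ and $(y,z,d',t)$. The uniform distribution on these gives $\Phi=n+e\ge\tau$. ∎

**Lemma 7.3.** *For each integer $Q\ge2$, there is a separated acyclic instance of type $(3,\{1,2\})$ with*

$$5m+\tau/2-m/Q\le\mathrm{val}\le5m+\tau/2.$$

*Proof.* Take $D_1=\{u,u'\}$, $D_2=\{d,d'\}$ and $D_3=\{t\}$. The node $u'$ costs $m$, and the other four are heavy. The rewards are $(4m,\,4m,\,4(Q-1)m)$. Add the edges

$$s_0\to u\to X,\qquad s_0\to u'\to Y\to d,\qquad u'\to d,\qquad Z\to d'\to t.$$

Here $V_1=D_1$, $V_2=V(H)\cup D_2$ and $V_3=D_3$, so the instance is separated.

*Upper bound.* Arm $\{u'\}\cup X$ or a minimum vertex cover, each with probability $1/2$. The expected cost is $m+\tau/2$. An attack through $u$ earns at most $4m$ in either case. An attack through $u'$ earns $0$ in the first case. It earns at most $8m$ in the second, because reaching $t$ requires an edge of $H$. Thus $\mathrm{val}\le5m+\tau/2$.

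*Lower bound.* Let the adversary play:

- each $(u,x,y,d)$ with probability $1/(4m)$;
- each $(u,x,z,d',t)$ and each $(u',y,z,d',t)$ with probability $1/(4Qm)$;
- $(u',d)$ with probability $p=(2m-\tau)/(8m)\in[0,1/8]$;
- $(u)$ with the remaining probability.

If $u'\notin S$, then (4) gives

$$\Phi=n+e+4m+4mp\ge5m+\tau/2.$$

If $u'\in S$, it gives

$$\Phi\ge m+n+e_{XY}+4m\Bigl(1-p-\frac1{4Q}\Bigr)\ge5m+\tau/2-m/Q.\qquad∎$$

**Lemma 7.4.** *There is an instance of type $(2,\emptyset)$ with $\mathrm{val}=4m+\tau/2$.*

*Proof.* Take $D_1=\{d\}$ and $D_2=\{t\}$, both heavy, and two further nodes $u,u'$ of cost $2m$ each. The rewards are $(4m,8m)$. Add the edges

$$s_0\to u\to d,\qquad s_0\to u'\to d,\qquad s_0\to X,\qquad Y\to d,$$

$$d\to X,\qquad d\to Y,\qquad d\to u\to u'\to t,\qquad Z\to u'.$$

*Upper bound.* With probability $1/2$ arm $\{u'\}$. Otherwise arm $u$ and a minimum vertex cover. The expected cost is $2m+\tau/2$.

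Every second segment contains $u'$, and also contains $u$ or an edge of $H$. So stage $2$ is never completed undetected. Every first segment contains $u$, $u'$ or an $XY$ edge. So stage $1$ is completed undetected with probability at most $1/2$. Thus $\mathrm{val}\le4m+\tau/2$.

*Lower bound.* Let the adversary play each $(x,y,d)$ with probability $1/(4m)$, and $(u,d,u,u',t)$ with probability $p=(2m+\tau)/(8m)$. The remaining probability is $p'=(4m-\tau)/(8m)\ge1/4$. Spread it uniformly over the $2m$ attacks $(u',d,v,z,u',t)$, where $vz$ is an edge of $H$ entering $Z$. Each of these attacks, if undetected, contributes $4p'\ge1$ through its second reward. We obtain the following bounds.

| $S\cap\{u,u'\}$ | Lower bound on $\Phi$ |
|---|---|
| $\emptyset$ | $12mp=3m+3\tau/2$ |
| $\{u'\}$ | $2m+n+e_{XY}+4mp$ |
| $\{u\}$ | $2m+n+e+4mp'$ |
| $\{u,u'\}$ | $4m+n+e_{XY}$ |

By (4) and $m\le\tau\le2m$, each entry is at least $4m+\tau/2$. ∎

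***Proof of Theorem 7.1.*** The polynomial cases follow from Theorem 6.1 and Lemma 2.2, since a single-stage instance is separated and has no wide stage.

For the hard cases of items 1, 2 and 3, start from Lemmas 7.3, 7.2 and 7.4, respectively. Insert a path of heavy nodes after $s_0$, whose last node takes over the outgoing edges of $s_0$. Append another such path after $t$. Make each new node the only destination of a new stage with zero reward. Either path may be empty.

This preserves the value, and it preserves acyclicity and separation where they held. Suitable path lengths give exactly $M$ stages and place the wide stages in $J$.

Next, keep the costs fixed and replace each zero reward or penalty by one of absolute value $1$ and the appropriate sign. The instance now satisfies Section 3. Every value of $\Phi$ changes by at most $M+1$, and hence so does $\mathrm{val}$. Moreover, $R=O(MQm)$.

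An estimate of the defender's payoff within $\varepsilon R$ therefore determines $\tau(H_0)$ within

$$2\,(\varepsilon R+m/Q+M+1).$$

Choose the constant $Q$ large, and then $\varepsilon$ small. This error is below $\zeta m$ for all sufficiently large $m$. Smaller graphs can be solved directly. ∎

**Corollary 7.5.** *In each hard case of Theorem 7.1, there is an $\varepsilon>0$ with the following properties. No polynomial-time algorithm outputs an explicitly listed $\varepsilon$-coarse correlated equilibrium unless $\mathrm P=\mathrm{NP}$. None outputs a polynomial-time sampler for one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Consider such a distribution on an instance with opposite parameters. The defender can deviate to a minimax strategy, so $\mathbb E\Phi\le\mathrm{val}+\varepsilon R$. The adversary can deviate to a maximin strategy, which leaves $c(S)$ unchanged, so $\mathbb E\Phi\ge\mathrm{val}-\varepsilon R$.

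A list lets us compute $\mathbb E\Phi$. A sampler lets us estimate it within $\varepsilon R$, with probability at least $2/3$, from $O(\varepsilon^{-2})$ samples. Take $\varepsilon$ to be half the constant in Theorem 7.1. ∎

Under these complexity assumptions, the multi-stage guarantee of [1] therefore cannot be upgraded from local to full correlated equilibria on all instances.

## 8. Case Studies

### 8.1 Case Study 1: The Need for Correlation

A stationary defender in [1] sets its switches independently. This is too restrictive even on a path.

**Proposition 8.1.** *Some separated two-stage instance with no wide stage has no Nash equilibrium in which distinct nodes are armed independently.*

*Proof.* Take the path $s_0\to u\to d_1\to v\to d_2$, with $D_j=\{d_j\}$. Let all rewards and penalties have absolute value $4$. Put $c(u)=5$, $c(v)=2$ and $c(d_1)=c(d_2)=13$.

Write $m_k$ for the probability of depth $k$. The load constraints at $u$ and $v$ bound the objective of (P):

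$$4m_1+8m_2=\tfrac12(8m_1+12m_2)+\tfrac14(8m_2)\le3.$$

Thus $\pi=(m_0,m_1,m_2)=(\tfrac12,\tfrac14,\tfrac14)$ is optimal. By the interchangeability used in Corollary 6.7, every equilibrium strategy of the defender forms an equilibrium with $\pi$.

The only best responses to $\pi$ are $\emptyset$, $\{u\}$ and $\{v\}$. All three depths must pay the adversary zero, which forces these sets to have probabilities $\tfrac14$, $\tfrac12$ and $\tfrac14$. So $u$ and $v$ are each armed with positive probability, but never together. ∎

Every pure strategy on this path is stationary. Hence restricting the deviations to stationary strategies does not restore an equilibrium.

### 8.2 Case Study 2: A Cut Across Two Stages

Let $G$ consist of the paths $s_0\to t_1\to d$ and $s_0\to t_2\to v\to d$, with $D_1=\{t_1,t_2\}$ and $D_2=\{d\}$. Put $c(t_1)=3$, $c(v)=2$ and $c(t_2)=c(d)=13$. The defender's reward and penalties have absolute value $4$, while $\alpha^A=-1$ and $\beta^A=(2,1)$.

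Program (P) gives the attacks $(t_2)$, $(t_1,d)$ and $(t_2,v,d)$ the probabilities $\tfrac12$, $\tfrac14$ and $\tfrac14$. An optimal dual solution has $z=4$, $y_{t_1}=\tfrac13$ and $y_v=\tfrac12$, with all other lengths zero. Both objectives equal $6$.

Algorithm 1 finds $C_1^-=\{t_1\}$, $C_1^+=\{v\}$ and $\theta_1=\eta_1=\tfrac12$. The defender therefore plays $\emptyset$, $\{t_1,v\}$ and $\{v\}$ with probabilities $\tfrac12$, $\tfrac14$ and $\tfrac14$. Each used attack earns $2$, while stopping at $t_1$ earns $\tfrac54$.

The two cut nodes are armed with different probabilities, unlike in Remark 6.6. An adversary caught at $v$ has already collected the first reward, so $v$ must be armed more often to deter it equally.

## 9. Conclusions

The min-cut description of equilibria extends from one stage to any number of separated stages, provided that no two consecutive stages are wide. One linear program, which uses only the defender's parameters, determines the attack distribution and the cuts. The adversary's parameters enter only through explicit arming probabilities. For separated, acyclic and unrestricted instances, every type $(M,J)$ that this theorem does not cover is NP-hard.

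These results assume perfect detection at armed nodes and a configuration that is fixed during the attack. For several stages with non-proportional rewards, we construct equilibria but do not show that every equilibrium arises from (P).
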